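\documentclass[10pt]{article}
\usepackage[top=1in, bottom=1in, left=0.9in, right=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ball}{\mathsf{B}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\wel}{\mathrm{Wealth}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{\textbf{A Mixture Proof of the Optimal Regret Bound\\ for Unconstrained Online Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For unconstrained Online Linear Optimization (OLO) with 1-Lipschitz losses, Zhang, Cutkosky and Paschalidis gave the anytime regret bound $C\sqrt{T}+\norm{u}\sqrt{2T}[\sqrt{\log(1+\norm{u}/(\sqrt2C))}+2]$, whose leading constant $\sqrt2$ is optimal. Their analysis rests on an inequality for a confluent hypergeometric function. We give a self-contained proof in about one page. Their potential is a mixture of exponential potentials under the improper weight $d\eta/\eta^2$, so the key inequality reduces to $\cosh\eta\leq e^{\eta^2/2}$. The argument works directly in $\R^d$ and lowers the additive constant $2$ to $1/e$. It also covers their original two-level algorithm, where we show that the validity of the constant $2$ depends on which version of gradient descent is used. A short proof of the matching lower bound is included.
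\end{abstract}

\section{Introduction}

A learner who does not know how far away a good parameter lies needs a guarantee that adapts to that distance. The basic model of this situation is \emph{unconstrained Online Linear Optimization} (OLO). In round $t$ a deterministic algorithm predicts $x_t\in\R^d$, and an adversary answers with a gradient $g_t\in\R^d$ of norm at most $1$. We want to bound
\begin{equation*}
\reg_T(u)=\sum_{t=1}^T\inner{g_t}{x_t-u}
\end{equation*}
for every horizon $T$ and every comparator $u\in\R^d$ at once.

Fix a constant $C>0$. The bounds of interest have the form
\begin{equation}\label{eq:B}
B_T(U;k)=C\sqrt{T}+U\sqrt{2T}\left[\sqrt{\log\left(1+\frac{U}{\sqrt2C}\right)}+k\right].
\end{equation}
The main theorem of Zhang, Cutkosky and Paschalidis \cite[Theorem~4]{ZCP} is the guarantee $\reg_T(u)\leq B_T(\norm{u};2)$, attained without restarts by an algorithm built on the potential
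\begin{equation}\label{eq:V}
V_t(S)=C\sqrt{t}\left[2\int_0^{S/\sqrt{2t}}\int_0^v e^{x^2}\,dx\,dv-1\right]\quad(t>0,\ S\in\R),\qquad V_0(0)=0.
\end{equation}
They also prove that the factor $\sqrt2$ in the leading term cannot be reduced \cite[Theorem~5]{ZCP}.

The potential (\ref{eq:V}) was found by solving the backward heat equation. The hard step is to return to discrete time, that is, to prove
\begin{equation}\label{eq:key}
\tfrac12\left[V_t(S+1)+V_t(S-1)\right]\leq V_{t-1}(S).
\end{equation}
In \cite{ZCP}, the case $t=1$ is checked numerically. The case $t>1$ is imported from a two-parameter inequality of Harvey, Liaw, Perkins and Randhawa \cite{HLPR} for a confluent hypergeometric function. The proof then passes through a discrete It\^o formula, a Fenchel conjugate estimate, and a reduction from $\R^d$ to $\R$ that runs \emph{Online Gradient Descent} (OGD) as a second learner. Our aim is a proof in which (\ref{eq:key}) is evident and little else is needed.

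\subsection{Result and contribution}

Our starting point is the identity
\begin{equation}\label{eq:mixture}
V_t(S)=\frac{C}{\sqrt{2\pi}}\int_\R\frac{e^{-t\eta^2/2}\cosh(\eta S)-1}{\eta^2}\,d\eta.
\end{equation}
It leads to the following results.
\begin{itemize}
\item Inequality (\ref{eq:key}) holds for each $\eta$ separately, in every round including the first. Two convexity arguments then give $\reg_T(u)\leq B_T(\norm{u};1/e)$ for all $C$, $d$, $T$ and $u$ (Theorem~\ref{thm:main}). The algorithm uses the potential (\ref{eq:V}) and no second learner. The complete proof consists of Sections~\ref{section:betting} and~\ref{subsection:upper}, and it uses only elementary calculus.

\item The same lemmas handle the two-level algorithm of \cite{ZCP}, with its original learning rate (Theorem~\ref{thm:polar}). If its OGD subroutine projects lazily, we get $k=3/2$, which implies the stated $k=2$. If the subroutine projects its iterate after every step, we get $k=5/2$. Under this second reading $k=2$ is false (Proposition~\ref{prop:eager}), so the statement in \cite{ZCP} needs a small correction. Its leading term is unaffected.
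\end{itemize}
For completeness we also prove the optimality of the leading constant (Theorem~\ref{thm:lower}).

\subsection{Related work}

\paragraph{Unconstrained OLO} The passage from wealth to regret is due to McMahan and Orabona \cite{MO}. They, and later Orabona and P\'al \cite{OP}, bet along the sum of past gradients in a Hilbert space. Our treatment of $\R^d$ uses their idea: the convexity in $S^2$ that we need is the condition $xF''(x)\geq F'(x)$ in the definition of an excellent potential in \cite{OP}. The function $\cosh(\eta\norm{S})$ plays a similar role in the martingale inequalities of Pinelis \cite{Pinelis}.

\paragraph{Discretizing the potential} The potential (\ref{eq:V}) and the use of its discrete derivative come from the two-expert algorithm of \cite{HLPR}. The inequality proved there is reused in \cite{ZCP,PLH}, and these are the works closest to ours. A different verification, by a change of variables and estimates on second derivatives, appears in \cite{ZYCP}. It gives a gradient-adaptive bound with any leading constant strictly above $\sqrt2$. Zhang and Ramdas \cite{ZR} obtain sharp trade-offs through Stein's method, for a fixed horizon and a bounded interval.

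\paragraph{Mixtures} Integrating exponential supermartingales over their parameter is the classical method of mixtures \cite{RS}. Power weights, and the confluent hypergeometric functions they produce, occur in the work of Shepp \cite{Shepp} and Novikov \cite{Novikov} on square-root boundaries for Brownian motion. We therefore claim no novelty for (\ref{eq:mixture}) as a formula. In online learning, mixtures over learning rates are used by Chernov and Vovk \cite{CV} and by Koolen and van Erven \cite{KvE}. We borrow from the latter the device of subtracting $1$ to accommodate an improper prior. Their prior is $d\eta/\eta$, which leaves a $\log\log T$ term. Orabona \cite{Orabona26} removes that term with a prior that depends on the horizon. What we add is the observation that the weight $d\eta/\eta^2$ explains the discrete-time guarantee of (\ref{eq:V}). We have not seen this proof in the literature.

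\subsection{Notation}

The norm is Euclidean, $\ball^d$ is its closed unit ball, and $\Pi$ is the projection onto $\ball^d$. Primes denote derivatives in $S$, and logarithms are natural. In the language of betting, $c_t=-g_t\in\ball^d$ is the $t$-th coin, $S_t=\sum_{i=1}^tc_i$, and $\wel_T=\sum_{t=1}^T\inner{c_t}{x_t}$. Thus $S_0=0$ and
\begin{equation}\label{eq:duality}
\reg_T(u)=\inner{S_T}{u}-\wel_T.
\end{equation}

\section{Potential, mixture and betting}\label{section:betting}

We first prove (\ref{eq:key}) and then turn it into a wealth guarantee. For $t>0$, the definition (\ref{eq:V}) gives
\begin{equation}\label{eq:derivatives}
V_t(0)=-C\sqrt t,\qquad V_t'(S)=\sqrt2C\int_0^{S/\sqrt{2t}}e^{x^2}dx,\qquad V_t''(S)=\frac{C}{\sqrt t}\,e^{S^2/(2t)}.
\end{equation}
In particular, $V_t(S)+C\sqrt t$ is a power series in $S^2$ with nonnegative coefficients. So $V_t\geq-C\sqrt t$, and $V_t(S)$ is a \emph{nondecreasing convex function of $S^2$}.

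\subsection{The potential as a mixture}

\begin{lemma}\label{lemma:mixture}
Identity (\ref{eq:mixture}) holds for all $t>0$ and $S\in\R$, and for $(t,S)=(0,0)$.
\end{lemma}

\begin{proof}
At $(0,0)$ both sides vanish. For $t>0$, call the right side $F(S)$. The integrand is bounded near $\eta=0$ and is $O(\eta^{-2})$ at infinity. Its first two $S$-derivatives have Gaussian decay in $\eta$, locally uniformly in $S$, so we may differentiate under the integral:
\begin{equation*}
F''(S)=\frac{C}{\sqrt{2\pi}}\int_\R e^{-t\eta^2/2}\cosh(\eta S)\,d\eta=\frac{C}{\sqrt t}\,e^{S^2/(2t)}.
\end{equation*}
Since $F$ is even, $F'(0)=0$. Integration by parts gives $F(0)=-\frac{Ct}{\sqrt{2\pi}}\int_\R e^{-t\eta^2/2}d\eta=-C\sqrt t$. Hence $F=V_t$ by (\ref{eq:derivatives}).
\end{proof}

\begin{lemma}\label{lemma:key}
Inequality (\ref{eq:key}) holds for all $t>1$ and $S\in\R$, and for $(t,S)=(1,0)$.
\end{lemma}

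\begin{proof}
Apply Lemma~\ref{lemma:mixture} to both sides and compare the integrands, using
\begin{equation*}
\tfrac12\left[\cosh(\eta(S+1))+\cosh(\eta(S-1))\right]=\cosh(\eta)\cosh(\eta S)\leq e^{\eta^2/2}\cosh(\eta S).\qedhere
\end{equation*}
\end{proof}

\subsection{Betting in any dimension}

Algorithm~\ref{algorithm:radial} bets the discrete derivative of $V_t$ in the direction of $S_{t-1}$. For $d=1$, evenness gives $x_t=\frac12[V_t(S_{t-1}+1)-V_t(S_{t-1}-1)]$, which is exactly the one-dimensional algorithm of \cite{ZCP}.

\begin{algorithm}[ht]
\caption{Radial betting.\label{algorithm:radial}}
\begin{algorithmic}[1]
\FOR{$t=1,2,\ldots$}
\STATE Write $S_{t-1}=rv$ with $r\geq0$ and $\norm{v}=1$.
\STATE Predict $x_t=\frac12[V_t(r+1)-V_t(r-1)]\,v$. (If $r=0$, this is $0$ for every $v$.)
\STATE Observe $g_t$ and set $S_t=S_{t-1}-g_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemma:wealth}
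For all $T\in\N_+$ and all coins, Algorithm~\ref{algorithm:radial} satisfies $\wel_T\geq V_T(\norm{S_T})$.
\end{lemma}

\begin{proof}
In round $t$, put $p=(1+\inner{c_t}{v})/2\in[0,1]$. Then
\begin{equation*}
\norm{S_t}^2\leq r^2+2r\inner{c_t}{v}+1=p(r+1)^2+(1-p)(r-1)^2.
\end{equation*}
As $V_t(S)$ is nondecreasing and convex in $S^2$,
\begin{equation*}
V_t(\norm{S_t})\leq pV_t(r+1)+(1-p)V_t(r-1)=\tfrac12\left[V_t(r+1)+V_t(r-1)\right]+\inner{c_t}{x_t}.
\end{equation*}
By Lemma~\ref{lemma:key} this is at most $V_{t-1}(\norm{S_{t-1}})+\inner{c_t}{x_t}$. Sum over $t$ and use $V_0(0)=0$.
\end{proof}

\section{Optimal unconstrained OLO}

\subsection{Regret upper bound}\label{subsection:upper}

In view of (\ref{eq:duality}), it remains to compare $V_T$ with a linear function. The following is a sharper variant of the conjugate estimate in \cite{ZCP}.

\begin{lemma}\label{lemma:linear}
For all $T>0$, $U\geq0$ and $S\in\R$, we have $US-V_T(S)\leq B_T(U;1/e)$.
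\end{lemma}

\begin{proof}
Let $a=\sqrt{\log(1+U/(\sqrt2C))}$ and $S^*=\sqrt{2T}(a+1/e)$. The inequality $e^y\geq ey$ at $y=2x/e$ gives $e^{(x+1/e)^2}\geq 2xe^{x^2}$. Therefore
\begin{equation*}
V_T'(S^*)\geq\sqrt2C\int_0^ae^{(x+1/e)^2}dx\geq\sqrt2C\,(e^{a^2}-1)=U.
\end{equation*}
So $US-V_T(S)$ is nonincreasing for $S\geq S^*$. For $S\leq S^*$ it is at most $US^*+C\sqrt T=B_T(U;1/e)$.
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
For all $C>0$, $T\in\N_+$ and $u\in\R^d$, and every adversary, Algorithm~\ref{algorithm:radial} satisfies
\begin{equation*}
\reg_T(u)\leq C\sqrt{T}+\norm{u}\sqrt{2T}\left[\sqrt{\log\left(1+\frac{\norm{u}}{\sqrt2C}\right)}+\frac1e\right].
\end{equation*}
\end{theorem}

\begin{proof}
By (\ref{eq:duality}) and Lemma~\ref{lemma:wealth}, $\reg_T(u)\leq\norm{u}\norm{S_T}-V_T(\norm{S_T})$. Apply Lemma~\ref{lemma:linear}.
\end{proof}

Since $1/e<2$, the regret bound of \cite{ZCP} is now proved. The rest of the paper concerns their particular algorithm and the lower bound.

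\subsection{The two-level algorithm}

Algorithm~4 of \cite{ZCP} learns magnitude and direction separately, following Cutkosky and Orabona \cite{CO}. It takes $z_t\in\ball^d$ from OGD with learning rate $1/\sqrt t$ and $z_1=0$, and predicts
\begin{equation}\label{eq:polar}
x_t=y_tz_t,\qquad y_t=\tfrac12\left[V_t(s_{t-1}+1)-V_t(s_{t-1}-1)\right],\qquad s_t=\sum_{i=1}^t\inner{c_i}{z_i}.
\end{equation}
OGD has two common versions \cite{Zinkevich,Nesterov}. For every $v\in\ball^d$ they satisfy
\begin{align}
&\text{lazy:}&&z_t=\Pi(S_{t-1}/\sqrt t),&&\textstyle\sum_{t=1}^T\inner{c_t}{v-z_t}\leq\frac32\sqrt T;\label{eq:lazy}\\
&\text{eager:}&&z_{t+1}=\Pi(z_t+c_t/\sqrt t),&&\textstyle\sum_{t=1}^T\inner{c_t}{v-z_t}\leq3\sqrt T.\label{eq:eager}
\end{align}
The textbook proofs are recalled in Appendix~\ref{subsection:ogd}.

\begin{theorem}\label{thm:polar}
For all $C>0$, $T\in\N_+$ and $u\in\R^d$, and every adversary, the algorithm (\ref{eq:polar}) satisfies $\reg_T(u)\leq B_T(\norm{u};3/2)$ with lazy OGD, and $\reg_T(u)\leq B_T(\norm{u};5/2)$ with eager OGD.
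\end{theorem}

\begin{proof}
The $y_t$ are the bets of Algorithm~\ref{algorithm:radial} on the scalar coins $\inner{c_t}{z_t}\in[-1,1]$, so $\wel_T\geq V_T(s_T)$ by Lemma~\ref{lemma:wealth}. Write $u=Uv$ with $U\geq0$ and $\norm{v}=1$. By (\ref{eq:duality}),
\begin{equation*}
\reg_T(u)\leq \left[Us_T-V_T(s_T)\right]+U\sum_{t=1}^T\inner{c_t}{v-z_t}.
\end{equation*}
Apply Lemma~\ref{lemma:linear} together with (\ref{eq:lazy}) or (\ref{eq:eager}). Finally, $\frac1e+\frac{3}{2\sqrt2}<\frac32$ and $\frac1e+\frac3{\sqrt2}<\frac52$.
\end{proof}

In \cite{ZCP} the subroutine is called standard OGD, its update is not written out, and its regret is charged as $\sqrt{2T}$. For the eager version that charge is too small. The next result, proved in Appendix~\ref{subsection:counter}, shows that no other analysis of this version could give $k=2$.

\begin{proposition}\label{prop:eager}
Let $d=1$, $C>0$ and $k<3/\sqrt2\approx2.12$. There are $T$, $u$ and gradients $g_1,\ldots,g_T\in[-1,1]$ for which the algorithm (\ref{eq:polar}) with eager OGD has $\reg_T(u)>B_T(|u|;k)$.
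\end{proposition}

\subsection{Optimality of the leading constant}

The lower bound uses random signs, as in \cite{SM,ZCP}. Markov's inequality and the ordinary central limit theorem suffice, because the leading constant does not require the explicit threshold on $T$ that \cite{ZCP} derives from the Berry--Esseen theorem. The proof is in Appendix~\ref{section:lower}.

\begin{theorem}\label{thm:lower}
Let $U\geq5C$. There is $T_0$, depending only on $U/C$, with the following property. If $T\geq T_0$ and an algorithm guarantees $\reg_T(0)\leq C\sqrt T$, then for some gradients and some $u$ with $\norm{u}=U$,
\begin{equation*}
\reg_T(u)\geq C\sqrt T+U\sqrt{2T}\left[\sqrt{\log\frac{U}{\sqrt{2\pi}C}}-\sqrt2\right].
\end{equation*}
\end{theorem}

Let $R_T(U)$ be the supremum of an algorithm's regret over all adversaries and all $u$ of norm $U$. Divide the bounds above by $U\sqrt{T\log U}$. Theorems~\ref{thm:main} and~\ref{thm:polar} give the first inequality below for each of the three algorithms considered. Theorem~\ref{thm:lower} gives the second for every algorithm that guarantees $\reg_T(0)\leq C\sqrt T$ for all $T$:
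\begin{equation*}
\limsup_{U\to\infty}\limsup_{T\to\infty}\frac{R_T(U)}{U\sqrt{T\log U}}\leq\sqrt2,\qquad\qquad
\liminf_{U\to\infty}\liminf_{T\to\infty}\frac{R_T(U)}{U\sqrt{T\log U}}\geq\sqrt2.
\end{equation*}
This is \cite[Theorem~5]{ZCP}, under either reading of OGD.

\section{Conclusion}

The optimal potential for unconstrained OLO works in discrete time because each exponential potential in its mixture does. The weight $\eta^{-2}$ is the power that produces the scaling $V_{\lambda^2t}(\lambda S)=\lambda V_t(S)$, and this scaling keeps $T$ out of the logarithm in (\ref{eq:B}). Two questions remain.
\begin{itemize}
\item Does a truncated version of the same mixture give an equally short proof of the gradient-adaptive bound of \cite{ZYCP}?
\item What is the smallest $k$ for which some algorithm guarantees $B_T(\norm{u};k)$ for all $T$ and $u$? We have not tried to optimize the value $1/e$.
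\end{itemize}

\section*{Appendix}
\appendix

\paragraph{Organization} Appendix~\ref{section:lower} proves the lower bound. Appendix~\ref{section:polar} contains the facts about OGD needed for the two-level algorithm. Theorem~\ref{thm:main} depends on neither.

\section{Detail on the lower bound}\label{section:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a unit vector $v$ and let $c_t=\epsilon_tv$, where the $\epsilon_t$ are independent uniform signs. The variable $M=\wel_T+C\sqrt T$ is nonnegative by assumption. Its mean is $C\sqrt T$, since $x_t$ is independent of $\epsilon_t$. Markov's inequality gives
\begin{equation*}
\Prob[M\geq U\sqrt T]\leq C/U.
\end{equation*}
Let $a=\sqrt{2\log(U/(\sqrt{2\pi}C))}$, which exceeds $1$ because $5>\sqrt{2\pi e}$. The standard normal density is at least $C/U$ on $[a-1,a]$, so the normal measure of $[a-1,\infty)$ is strictly larger than $C/U$. By the central limit theorem, for all $T\geq T_0(U/C)$,
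\begin{equation*}
\Prob[\inner{S_T}{v}\geq(a-1)\sqrt T]>C/U.
\end{equation*}
Hence some sign sequence has both $\inner{S_T}{v}\geq(a-1)\sqrt T$ and $M<U\sqrt T$. On that sequence, (\ref{eq:duality}) yields $\reg_T(Uv)\geq C\sqrt T+U\sqrt T(a-2)$, as claimed.
\end{proof}

\section{Detail on the two-level algorithm}\label{section:polar}

\subsection{The standard OGD bounds}\label{subsection:ogd}

Both arguments use $\sum_{t=1}^T1/(2\sqrt t)\leq\sqrt T$.

\paragraph{Lazy version} Let $h_t(S)=\max_{z\in\ball^d}[\inner{S}{z}-\frac{\sqrt t}{2}\norm{z}^2]$, so that $h_t\leq h_{t-1}$ and $h_0(0)=0$. The maximum defining $h_t(S_{t-1})$ is attained at $z_t$. By strong concavity of the objective,
\begin{equation*}
h_t(S_t)\leq h_t(S_{t-1})+\max_{z\in\R^d}\Big[\inner{c_t}{z}-\frac{\sqrt t}{2}\norm{z-z_t}^2\Big]\leq h_{t-1}(S_{t-1})+\inner{c_t}{z_t}+\frac1{2\sqrt t}.
\end{equation*}
Summing over $t$ and using $h_T(S_T)\geq\inner{S_T}{v}-\sqrt T/2$ gives (\ref{eq:lazy}).

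\paragraph{Eager version} Projection does not increase the distance to $v$, so
\begin{equation*}
\inner{c_t}{v-z_t}\leq\frac{\sqrt t}{2}\left(\norm{z_t-v}^2-\norm{z_{t+1}-v}^2\right)+\frac1{2\sqrt t}.
\end{equation*}
Summation by parts with $\norm{z_t-v}^2\leq4$ gives (\ref{eq:eager}).

\subsection{Proof of Proposition~\ref{prop:eager}}\label{subsection:counter}

Scaling $C$ and $u$ by a common positive factor scales both sides of the claim, so take $C=1$. Fix $a>0$ and let $u=\sqrt2(e^{a^2}-1)$. Then
\begin{equation}\label{eq:target}
B_T(u;k)/\sqrt T=1+\sqrt2u(a+k).
\end{equation}
For a large odd integer $n$, let $T=n+\lceil(3+\sqrt2a)\sqrt n\rceil$ and
\begin{equation*}
c_t=\begin{cases}-1,&t\leq n\text{ odd},\\ \sqrt{t/(t+1)},&t\leq n\text{ even},\\ 1,&n<t\leq T.\end{cases}
\end{equation*}
These coins hold OGD near $-1$ for $n$ rounds and then drive it to $+1$. Below, constants in $O(\cdot)$ are absolute unless a subscript shows a dependence.

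\paragraph{Step 1: the trajectory.} By induction, for $t\leq n+1$ we have $z_t=-1+t^{-1/2}$ when $t$ is odd and $z_t=-1$ when $t$ is even. Thus for $t\leq n$, the product $c_tz_t$ equals $1-t^{-1/2}$ in odd rounds and $-1+O(1/t)$ in even rounds. It follows that
\begin{equation*}
s_t=-\sqrt t+O(\log(t+1))\quad(1\leq t\leq n),\qquad S_n=O(\log n).
\end{equation*}
For $0\leq j<T-n$,
\begin{equation*}
z_{n+1+j}=\min\Big\{1,\,-1+\sum_{i=1}^j(n+i)^{-1/2}\Big\}=\min\{1,\,-1+j/\sqrt n\}+O_a(n^{-1/2}).
\end{equation*}
These values add up to $T-n-2\sqrt n+O_a(1)$. Hence, as $n\to\infty$,
\begin{equation}\label{eq:limits}
s_T/\sqrt T\to\sqrt2a,\qquad S_T/\sqrt T\to3+\sqrt2a.
\end{equation}

\paragraph{Step 2: the wealth.} Suppose $t\geq2$ and $|s_{t-1}|\leq K\sqrt t$. By (\ref{eq:derivatives}), $V''_\tau(S)=O_K(t^{-1/2})$ for $\tau\in[t-1,t]$ and $|S-s_{t-1}|\leq1$. Differentiating (\ref{eq:mixture}) shows $\partial_\tau V_\tau=-V''_\tau/2$, so $V_t(s_{t-1})-V_{t-1}(s_{t-1})=O_K(t^{-1/2})$. By the mean value theorem, $y_t=V_t'(\xi)$ and $V_t(s_t)-V_t(s_{t-1})=c_tz_tV_t'(\zeta)$ for some $\xi,\zeta$ within distance $1$ of $s_{t-1}$. Therefore
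\begin{equation*}
c_tx_t=V_t(s_t)-V_{t-1}(s_{t-1})+O_K(t^{-1/2}).
\end{equation*}
The same holds for $t=1$, where $x_1=s_1=0$. By Step 1, $K$ can be taken absolute in the first $n$ rounds, and dependent only on $a$ in the remaining $O_a(\sqrt n)$ rounds. Summing, there is an absolute constant $A$ with
\begin{equation}\label{eq:wealth_upper}
\wel_T\leq V_T(s_T)+A\sqrt n+O_a(1).
\end{equation}

\paragraph{Step 3: the regret.} Combine (\ref{eq:duality}) with (\ref{eq:target})--(\ref{eq:wealth_upper}) and $V_T(s_T)=\sqrt T\,V_1(s_T/\sqrt T)$:
\begin{equation*}
\liminf_{n\to\infty}\frac{\reg_T(u)-B_T(u;k)}{\sqrt T}\geq(3-\sqrt2k)\sqrt2\,(e^{a^2}-1)-2\int_0^a\int_0^ve^{x^2}dx\,dv-A.
\end{equation*}
Two applications of l'H\^opital's rule show that the double integral is $o(e^{a^2})$ as $a\to\infty$. Since $3-\sqrt2k>0$, the right side is positive for large $a$. Fix such an $a$ and take $n$ large. \qed

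\end{document}
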